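# How Large Must a Free Sample Be? Budgets and Rounds in Pricing via Costly Signaling

Claude

*Autonomous unpublished manuscript*

## Abstract

In pricing via costly signaling (Chen et al., 2022), a seller gives some features of her data set to a machine learner, observes the accuracy he obtains, and prices the rest. We ask how many features she has to give away. Suppose that the unknown quality vector takes $N$ possible values and that valuations are single-crossing. We first show that some optimal sample has at most $\binom N2$ features, however large the data set is. This is tight, and two learner types can already force $\lfloor N^2/4\rfloor$ features. We then let the seller share data in $R$ adaptive rounds, and show that in the worst case $m$ features secure a $\Theta(\min\{1,m^{1-2^{-R}}/N\})$ fraction of the revenue of the best unrestricted sample. In particular, a second round lowers the number of features needed from $\Theta(N^2)$ to $\Theta(N^{4/3})$. Without single-crossing, no bound exists even for $N=3$.

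## 1. Introduction

A buyer of training data rarely knows how useful the data will be until he has trained on it. The seller, who does not have his model, does not know either. Chen et al. (2022) proposed a simple response. The seller (she) gives the machine learner (he) a free sample of her features, both observe the accuracy of the trained model, and she posts a price for the remaining features.

A large sample has two drawbacks:

- *Lost value*: The learner keeps the sample, so it can no longer be sold.
- *Training time*: The sale has to wait until a model has been trained on the sample.

Chen et al. include the first drawback in the revenue and model the second by a cardinality constraint. They prove that the constrained problem is hard to approximate, and that sharing nothing is a $1/k$-approximation when the learner has $k$ types. We study the constraint itself: *how large must it be before it stops costing the seller revenue, and how much does she lose when it is smaller?*

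**Challenges.** In this model there are $N$ possible quality vectors, which we call states, and the accuracy is the *sum* of the qualities of the shared features. If each quality were observed separately, $N-1$ features would identify the state, as in the theorem of Bondy (1972). Sums behave differently, as the three states $(1,0),(0,1),(0,0)$ show. Firstly, adding a feature can destroy information: feature 1 separates the first two states, but features 1 and 2 together do not. Secondly, distinct states may be impossible to separate simultaneously: every sample here leaves a tie. A seller who works in rounds therefore cannot simply cut the remaining states into small parts.

**Results and Techniques.** Let $\mathsf{OPT}$ be the revenue of the best single sample of unrestricted size. For single-crossing valuations we obtain the following worst-case numbers of features. None of them depends on the size of the data set.

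| Revenue target | Rounds | Types | Features needed |
|---|---|---|---|
| $\frac nN\mathsf{OPT}$ | 1 | any number | exactly $\binom n2$ |
| $\mathsf{OPT}$ | 1 | 2 | exactly $\lfloor N^2/4\rfloor$ |
| $\mathsf{OPT}$ | 1 | $k\ge2$, with $N$ large | $(1-\Theta(1/k))N^2/2$ |
| $(\frac1k+\epsilon)\mathsf{OPT}$ | 1 | fixed $k\ge2$ | $\Omega(N^2/\log N)$ |
| $\mathsf{OPT}$ | $R$ | any number | $\Theta(N^{1+1/(2^R-1)})$ |

For one round, we express the useful information in a sample as the non-vanishing of a low-degree polynomial. The lower bounds use a staircase of unit features, perfect difference sets and random labels. For several rounds, the main step shows that a suitable small sample leaves, among any prescribed pairs of states, only ties that involve few features. Giving these features away makes the tied states indistinguishable from then on, so they count as one state.

**Related Works.** The closest work is Chen et al. (2022), whose heterogeneous-data model we use. Free data samples are also studied by Drakopoulos & Makhdoumi (2023) and, for competing sellers, by Ananthakrishnan et al. (2026). Zheng & Chen (2021) and Milchtaich (2026) let a seller of information send a freely designed signal before the sale, and Gradwohl et al. (2021) limit the number of signals in persuasion. We know of no earlier bound on the size of an optimal sample of features. Selecting columns that distinguish rows as vectors, rather than as sums, is studied by Froese et al. (2016).

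We borrow three tools. Lemma A.3 is the degree argument of Alon & Füredi (1993). Lemma 4.2 adapts the proof of Sauermann & Xu (2025) on hyperplane covers of the cube, which builds on Linial & Radhakrishnan (2005). Our schedule of rounds, and with it the exponent $1+1/(2^R-1)$, is the one known from finding a maximum by parallel comparisons (Valiant, 1975; Häggkvist & Hell, 1980).

## 2. Preliminaries

The seller owns a set $\mathcal D$ of $M$ features. State $i\in[N]$ has prior probability $\mu_i$ and quality vector $q^i\in\mathbb R_{\ge0}^{M}$. Neither party knows the state. In state $i$, training on $T\subseteq\mathcal D$ yields accuracy $q^i(T)=\sum_{j\in T}q^i_j$. We identify sets with their indicator vectors.

The learner has a private type $b\in[k]$, drawn with probability $\varphi(b)$ independently of the state. His valuation $u(r,b)$ for accuracy $r$ is non-decreasing in both arguments, and $u(0,b)=0$.

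**Definition 2.1 (Single-crossing.)** *The valuation is single-crossing if $u(r',b)-u(r,b)$ is non-decreasing in $b$ whenever $r'\ge r$.*

This standard condition says that higher types value an improvement more. It holds in the instances behind the inapproximability bound of Chen et al. We assume it everywhere except in Section 5.

An *$R$-round trial* shares sets $T_1\subseteq\dots\subseteq T_R$. Both parties observe the accuracy on each set, and $T_j$ may depend on the earlier accuracies. After round $R$ the seller posts a price for the remaining features. A *sample* is a one-round trial.

A *cell* $C$ consists of all states that produce a given sequence of accuracies, and $T_C$ denotes the last set shared in these states. The *size* of the trial is $\max_C|T_C|$. Its revenue is

$$\sum_C\max_{p\ge0}\ p\sum_b\varphi(b)\,\mathbf 1\Big\{\sum_{i\in C}\mu_i\big[u(q^i(\mathcal D),b)-u(q^i(T_C),b)\big]\ge p\Big\}.\tag{1}$$

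Here $p$ is the price scaled by the probability of the cell. For samples, (1) is formula (12) of Chen et al. We write $\mathsf{OPT}$ for its maximum over all samples.

## 3. Sharing Data in One Round

### 3.1. The Optimal Trade-off

Let $t(n,k)$ be the largest number of pairs with different labels when $n$ objects receive labels from $[k]$. This is the number of edges of the Turán graph. In particular, $t(n,2)=\lfloor n^2/4\rfloor$ and $t(n,k)\le\min\{\binom n2,(1-\frac1k)\frac{n^2}2\}$.

**Theorem 3.1**

1. *In every instance and for every $n\in[N]$, some sample with at most $t(n,k)\le\binom n2$ features earns at least $\frac nN\mathsf{OPT}$.*
2. *For every $N$ and $\epsilon>0$ there is an instance with $N$ types in which, for all $1\le n<N$, every sample with fewer than $\binom{n+1}2$ features earns at most $(\frac nN+\epsilon)\mathsf{OPT}$.*

This determines the worst-case loss for every cardinality constraint. The full proof is in Appendix B.

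*Proof of Theorem 3.1. (sketch)* Label each state by the lowest type that buys in it under an optimal sample. A subset of that sample is at least as good if it separates differently labeled states. This condition says that a product of linear forms is nonzero, and a polynomial that is nonzero on a set is nonzero on a subset no larger than its degree. Tightness comes from the following example. □

**Example 3.2 (Staircase.)** *State $i$ has $i-1$ private features, each with quality 1 in state $i$ and 0 in all other states. Sharing all of them gives accuracies $0,1,\dots,N-1$. Producing $n+1$ different accuracies takes at least $0+1+\dots+n$ features.*

**Remark 3.1** The proof shrinks *any* sample to at most $t(N,k)$ features without losing revenue. So for fixed $N$, enumeration finds the optimal mechanism in polynomial time, with or without a cardinality constraint. The same argument applies to the Column Subset Selection problem of Chen et al., which asks for the fewest columns that make $N$ row sums distinct. Every feasible instance has a solution with at most $\binom N2$ columns, and the staircase needs that many.

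### 3.2. Few Private Types

The tight instance above has $N$ types, while a real market may have only two or three. This raises two questions: 1) *Do few types allow a much smaller optimal sample?* 2) *Do they at least allow a small sample that is nearly optimal?* The answer to both is no.

**First Question.** Let $\sigma(N,k)$ be the largest size of a smallest optimal sample, over all instances with at most $N$ states and at most $k$ types. (Proof in Appendix C.)

**Theorem 3.3** *We have $\sigma(N,2)=\lfloor N^2/4\rfloor$. For each $k\ge3$ and all sufficiently large $N$,*

$$\Big(1-\frac{10}k\Big)\frac{N^2}2\le\sigma(N,k)\le\Big(1-\frac1k\Big)\frac{N^2}2.$$

**Second Question.** The empty sample earns at least $\mathsf{OPT}/k$ (Chen et al., 2022, Theorem 4.3). Improving this guarantee by any constant takes almost as many features as being optimal. (Proof in Appendix D.)

**Theorem 3.4** *For every $k\ge2$ and $\epsilon>0$ there is $c>0$ with the following property. For all large $N$, there is an instance with at most $N$ states and $k$ types in which every sample with at most $cN^2/\log N$ features earns at most $(\frac1k+\epsilon)\mathsf{OPT}$.*

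## 4. Sharing Data in Several Rounds

A single sample must prepare for all states at once. A seller who looks at the accuracy before continuing can ignore the states already ruled out. The next theorem measures this advantage up to absolute constants.

**Theorem 4.1** *Let $\theta=1-2^{-R}$.*

1. *In every instance and for all $R,m\ge1$, some $R$-round trial of size at most $m$ earns at least $\min\{1,\frac{m^\theta}{48N}\}\mathsf{OPT}$.*
2. *For every $N$ and $\epsilon>0$ there is an instance with $N$ types in which, for all $R,m\ge1$, every $R$-round trial of size at most $m$ earns at most $(\frac{16m^\theta}N+\epsilon)\mathsf{OPT}$.*

Thus earning $\mathsf{OPT}$ takes $\Theta(N^{1+1/(2^R-1)})$ features in the worst case. The exponents for one, two and three rounds are $2$, $4/3$ and $8/7$. A linear number of features always suffices if and only if $R\ge\log_2\log_2N-O(1)$.

We describe the idea here and give the full proof in Appendix E. In each round, the seller divides the remaining states into groups and tries to separate all pairs within each group. If she succeeds, at most one state per group survives. This may be impossible, but the next lemma confines all failures to a few features.

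**Lemma 4.2** *Let $\ell_1,\dots,\ell_h$ be real affine functions on $\{0,1\}^W$. There are $X,Y\subseteq W$ with $|X|\le h$ and $|Y|\le2h$ such that every $\ell_e$ with $\ell_e(X)=0$ satisfies $\ell_e(W)=0$ and depends only on the variables in $Y$.*

We apply it to the accuracy differences of the chosen pairs, with $W$ the unused part of an optimal sample. The seller shares $X$ now and includes $Y$ in any later enlargement of the shared set. Two states of one group that remain tied then have the same label and produce the same accuracy in all later rounds. Each group therefore shrinks to at most one state for all practical purposes.

## 5. Beyond Single-Crossing

Without single-crossing, the seller may want to keep two states pooled, because pooling evens out the values of different types. She may then have to share more features in order to reveal less. (Proof in Appendix F.)

**Proposition 5.1** *Drop single-crossing, and let $N=3$ and $k=2$. For every $M\ge3$ there is an instance in which every trial of size less than $M-1$, with any number of rounds, earns at most $\frac{15}{16}\mathsf{OPT}$. Moreover, for qualities encoded in binary, it is NP-hard to find a sample that earns more than $\frac{15}{16}\mathsf{OPT}$.*

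## 6. Conclusions and Future Works

Under single-crossing, the worst-case size of a free sample is governed by the number of states and the number of accuracy readings, not by the size of the data set. Our results use the additive, noiseless accuracies of Chen et al. Several questions remain open:

- Is the logarithm in Theorem 3.4 necessary?
- The lower bound in Theorem 4.1 uses $N$ types. With two types, do two rounds and nearly linearly many features suffice?
- Given an optimal sample, can the small trials of Theorems 3.1 and 4.1 be found in polynomial time? Our proofs only show that they exist.

## A. Preliminaries

Let $S(b)=\sum_{b'\ge b}\varphi(b')$ and

$$w_i(T,b)=\mu_iS(b)\big[u(q^i(\mathcal D),b)-u(q^i(T),b)\big].$$

This quantity is nonnegative and non-increasing in $T$. By single-crossing, the sum inside the indicator in (1) is non-decreasing in $b$. The best price in a cell therefore equals the value of some type and sells to that type and all higher ones. Hence the revenue of a trial is

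$$\sum_C\max_b\sum_{i\in C}w_i(T_C,b).\tag{2}$$

The first two lemmas translate between revenue and the separation of labeled states.

**Lemma A.1** *For any sample $T^*$ there are labels $\beta:[N]\to[k]$ and numbers $v_i\ge0$, summing to the revenue of $T^*$, such that:*

1. *If $q^i(T^*)=q^{i'}(T^*)$, then $\beta(i)=\beta(i')$.*
2. *Let $I\subseteq[N]$. If a trial shares only features of $T^*$ and no cell contains two states of $I$ with different labels, then it earns at least $\sum_{i\in I}v_i$.*

*Proof:* In each cell of $T^*$, choose a maximizing type in (2) and use it as the label of all states in the cell. Put $v_i=w_i(T^*,\beta(i))$. For the second claim, take a cell $C$ of the trial that meets $I$, and let $b$ be the common label on $C\cap I$. Then $\sum_{i\in C}w_i(T_C,b)\ge\sum_{i\in C\cap I}w_i(T^*,b)=\sum_{i\in C\cap I}v_i$. Sum over the cells. □

**Lemma A.2** *Take $N$ states with nonnegative qualities on a feature set $E$, labels $\beta:[N]\to[k]$, and $\eta\in(0,1)$. By adding one feature $\star$, we can obtain a single-crossing instance with $k$ types such that:*

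1. *Every trial earns at most $N$. Equality holds if and only if $\star$ is never shared and each cell has a single label.*
2. *Every trial earns at most $\eta N+\sum_{C:\,\star\notin T_C}\max_b|C\cap\beta^{-1}(b)|$.*

*Proof:* Choose $L>\max_iq^i(E)$ and set $q^i_\star=L\beta(i)$. Define $\varphi$ by $S(b)=\eta^{b-1}$. Let $\mu_i=\eta^{\beta(i)+1}/Z$, where $Z$ is the normalizing constant. Let $U(0)=0$ and $U(c)=Z\eta^{-2c}$ for $c\ge1$, and set

$$u(r,b)=U(\min\{b,\lfloor r/L\rfloor\})=\sum_{c=1}^k\big(U(c)-U(c-1)\big)\mathbf 1\{b\ge c\}\,\mathbf 1\{r\ge cL\}.$$

The last expression shows that $u$ is monotone and single-crossing.

If $\star\in T$, then $\lfloor q^i(T)/L\rfloor=\lfloor q^i(\mathcal D)/L\rfloor=\beta(i)$, so $w_i(T,b)=0$. Otherwise $u(q^i(T),b)=0$, and

$$w_i(T,b)=\eta^{\,b+\beta(i)-2\min\{b,\beta(i)\}}=\eta^{|b-\beta(i)|}.$$

This is 1 for $b=\beta(i)$ and at most $\eta$ otherwise. Both claims follow from (2). □

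**Lemma A.3** *If a real polynomial $P$ of degree at most $d$ is nonzero at a set $X$, then it is nonzero at some $X'\subseteq X$ with $|X'|\le d$.*

*Proof:* Take an inclusion-minimal $X'\subseteq X$ with $P(X')\ne0$. Then $\sum_{Y\subseteq X'}(-1)^{|X'\setminus Y|}P(Y)=P(X')\ne0$. This alternating sum vanishes on every monomial that omits a variable of $X'$. So some monomial of $P$ contains all these variables, and $|X'|\le d$. □

## B. Proof of Theorem 3.1

*Part 1.* Apply Lemma A.1 to an optimal sample $T^*$, and let $I$ consist of the $n$ states with the largest $v_i$. Define

$$P(X)=\prod_{i<i'\text{ in }I,\ \beta(i)\ne\beta(i')}\big(q^i(X)-q^{i'}(X)\big).$$

Its degree is at most $t(n,k)$, and $P(T^*)\ne0$ by Lemma A.1(1). Lemma A.3 gives $X\subseteq T^*$ with $|X|\le t(n,k)$ and $P(X)\ne0$. By Lemma A.1(2), $X$ earns at least $\sum_{i\in I}v_i\ge\frac nN\mathsf{OPT}$.

*Part 2.* Apply Lemma A.2 to Example 3.2 with $\beta(i)=i$ and $\eta=\min\{\epsilon,1/2\}$. The sample $E$ separates all states, so $\mathsf{OPT}=N$. For $T\subseteq E$, the accuracies $q^i(T)$ are nonnegative integers with sum $|T|$. If $|T|<\binom{n+1}2$, they take at most $n$ values, so $T$ earns at most $n+\eta N$. A sample containing $\star$ earns nothing. □

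## C. Proof of Theorem 3.3

The upper bounds follow from Theorem 3.1. For the lower bounds, we construct labeled states and a feature set $E$ that separates all differently labeled states, while no proper subset does. By Lemma A.2(1), $E$ is then the only optimal sample of some instance. All qualities not mentioned below are zero.

### C.1. Two Types

Let $N\ge2$, $a=\lfloor N/2\rfloor$ and $a'=\lceil N/2\rceil$. States $A_1,\dots,A_a$ have label 1, and states $B_1,\dots,B_{a'}$ have label 2. The features are as follows:

- For $j\in[a]$, feature $e_j$ has quality $j$ in $A_j$.
- Feature $e_1$ also has quality 1 in $B_2,\dots,B_{a'}$.
- Each of $B_2,\dots,B_{a'}$ has $a$ private features of quality 1.

There are $aa'=\lfloor N^2/4\rfloor$ features. On $E$, state $A_j$ has accuracy $j$, state $B_1$ has accuracy 0, and the other states have accuracy $a+1$. So $E$ separates the labels.

Conversely, separating $A_j$ from $B_1$ requires $e_j$. The states with label 1 then occupy all accuracies $1,\dots,a$. For $l\ge2$, the accuracy of $B_l$ is one plus the number of its shared private features. It avoids $[a]$ only if all of them are shared.

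### C.2. More Types

Let $z$ be the largest power of two with $z\le k-1$, so that $z\ge k/2$. Put $v=z^2+z+1$. By Singer (1938), there are distinct $d_1,\dots,d_{z+1}\in\{0,\dots,v-1\}$ such that every nonzero residue modulo $v$ equals $d_c-d_{c'}$ for some $c\ne c'$.

For $s\ge1$, let $K=(2s+1)v$ and $\Lambda=\{1,\dots,v\}\cup\{2v,3v,\dots,sv\}$. The table lists the states and their qualities on one *offset* feature.

| State | Label | Offset quality |
|---|---|---|
| $(j,c)$, for $0\le j\le s$ and $c\in[z+1]$ | $c$ | $d_c$ |
| $A_j$, for $j\in[s]$ | 1 | $K-jv$ |
| $B_\tau$, for $\tau\in\Lambda$ | 2 | $K-\tau$ |

For each $j\in[s]$ there is also a block of $jv$ features. Each of them has quality 1 in $A_j$ and in all states $(j,c)$.

On $E$, the states $(j,c)$ have distinct accuracies $jv+d_c<(s+1)v$. The states $B_\tau$ have distinct accuracies in $[(s+1)v,K-1]$, and every $A_j$ has accuracy $K$. So $E$ separates the labels.

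Now take a proper subset of $E$. If it omits the offset, then $(0,1)$ and $(0,2)$ are tied at zero. Otherwise, let $j$ be the first incomplete block, and let $\tau\in[jv]$ be the number of its missing features. There are two cases:

- If $\tau\in\Lambda$, then $A_j$ is tied with $B_\tau$.
- If $\tau\notin\Lambda$, then $v<\tau<jv$ and $v\nmid\tau$. Write $\tau=d_c-d_{c'}+lv$ with $c\ne c'$ and $l$ an integer. Since $|d_c-d_{c'}|<v$, we have $1\le l\le j$. State $(j,c)$ has accuracy $jv-\tau+d_c=(j-l)v+d_{c'}$. All earlier blocks are complete, so it is tied with $(j-l,c')$.

In every case, two different labels are tied.

There are $s(z+3)+z+v$ states and more than $vs^2/2$ features. Taking $s=\lfloor(N-z-v)/(z+3)\rfloor$ gives

$$\liminf_{N\to\infty}\frac{\sigma(N,k)}{N^2/2}\ge\frac v{(z+3)^2}\ge1-\frac5{z+3}>1-\frac{10}k.\qquad\square$$

## D. Proof of Theorem 3.4

Let $\delta=\min\{\epsilon,1\}/3$ and

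$$g=\lceil2\delta^{-2}\ln(N+1)\rceil,\qquad n=\lfloor N/g\rfloor,\qquad H=\Big\lfloor\frac{\delta^2N}{4\ln k}\Big\rfloor.$$

The states are the pairs $(j,x)$ with $j\in[n]$ and $0\le x<g$. Their number $N'=ng$ lies in $[N/2,N]$ for large $N$. An offset feature has quality $x$ in state $(j,x)$. For each $j$ there is a block of $jg$ features, with quality 1 in the states $(j,\cdot)$ and 0 elsewhere.

Suppose a sample contains $t_j$ features of block $j$, and let $a\in\{0,1\}$ indicate whether it contains the offset. Then state $(j,x)$ has accuracy $t_j+ax$. In particular, the full set $E$ separates all states.

Draw the labels $\beta(j,x)\in[k]$ independently and uniformly. Fix $a\in\{0,1\}$, a vector $(t_j)\in\{0,\dots,N\}^n$, and a map $\chi:\{0,\dots,H+g-1\}\to[k]$. Call $(j,x)$ a *hit* if $t_j\le H$ and $\chi(t_j+ax)=\beta(j,x)$. The number of hits is a sum of at most $N'$ independent indicators of mean $1/k$. By Hoeffding's inequality, it exceeds $(\frac1k+\delta)N'$ with probability at most $e^{-2\delta^2N'}\le e^{-\delta^2N}$. The number of choices of $a$, $(t_j)$ and $\chi$ is

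$$2(N+1)^nk^{H+g}\le\exp\big(\tfrac34\delta^2N+O(\log N)\big).$$

So for large $N$ we can fix labels for which no choice has more than $(\frac1k+\delta)N'$ hits. Apply Lemma A.2 with these labels and $\eta=\delta$. Then $\mathsf{OPT}=N'$.

Consider a sample with at most $\delta N'H/g=\Omega(N^2/\log N)$ features. We may assume that it avoids $\star$. At most $\delta N'/g$ blocks have $t_j>H$, and they account for at most $\delta N'$ states. Let $\chi$ assign to each accuracy in its domain a most frequent label among the states with that accuracy. Then

$$\sum_C\max_b|C\cap\beta^{-1}(b)|\le\#\text{hits}+\delta N'\le\Big(\frac1k+2\delta\Big)N'.$$

By Lemma A.2(2), the sample earns at most $(\frac1k+3\delta)N'\le(\frac1k+\epsilon)\mathsf{OPT}$. □

## E. Proof of Theorem 4.1

### E.1. Proof of Lemma 4.2

For $X\subseteq W$, let $J(X)=\{e:\ell_e(X)\ne0\}$. Among the sets with $J(X)\supseteq J(W)$, choose $X$ to maximize $|J(X)|$ and, subject to that, to minimize $|X|$. Put $J=J(X)$ and $P=\prod_{e\in J}\ell_e$. Maximality gives

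$$P(X')\ne0\ \Longrightarrow\ J(X')=J.\tag{3}$$

By (3), Lemma A.3 and the minimality of $|X|$, we have $|X|\le h$. Every $e\notin J$ has $\ell_e(W)=0$, because $J\supseteq J(W)$.

Let $Y$ be the set of variables on which some $\ell_e$ with $e\notin J$ depends. It remains to bound $|Y|$. A generic linear combination $\ell$ of these functions has a nonzero coefficient on every variable of $Y$, and $\ell(X)=0$. Hence for $Z\subseteq Y$,

$$\ell(X\triangle Z)=\sum_{y\in Z}\gamma_y,\qquad\text{where every }\gamma_y\ne0.$$

Choose $Y'\subseteq Y$ with $|Y'|\ge|Y|/2$ on which all $\gamma_y$ have the same sign. For nonempty $Z\subseteq Y'$ we have $\ell(X\triangle Z)\ne0$, so $J(X\triangle Z)\ne J$. By (3), $P(X\triangle Z)=0$.

Thus $Z\mapsto P(X\triangle(Y'\setminus Z))$ is a polynomial of degree at most $h$ on $\{0,1\}^{Y'}$ that is nonzero exactly at $Z=Y'$. Lemma A.3 gives $|Y'|\le h$, so $|Y|\le2h$. □

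### E.2. The Trial

Apply Lemma A.1 to an optimal sample $T^*$. For $n\in[N]$, let $I$ consist of the $n$ states with the largest $v_i$. We construct an $R$-round trial of size at most $24n^{1/\theta}$ that earns at least $\frac nN\mathsf{OPT}$.

For $F\subseteq T^*$, call two states *$F$-equivalent* if they have the same accuracy on $T^*$ and the same quality on each feature of $T^*\setminus F$. Such states have the same label, and the same accuracy on every $T$ with $F\subseteq T\subseteq T^*$. They remain equivalent when $F$ grows.

Set

$$\alpha=n^{1/(2^R-1)},\qquad s_j=2^j\alpha^{2^j-1},\qquad n_j=\lceil n/s_j\rceil,$$

so that $n_0=n$ and $n_R=1$. A *candidate* is a state of $I$ consistent with the accuracies observed so far. Starting from $T_0=F_0=\emptyset$, the seller maintains sets $T_j\subseteq F_j\subseteq T^*$ with the following invariant: *after round $j$, the candidates form at most $n_j$ classes under $F_j$-equivalence.*

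If at most one class remains before round $j$, she sets $T_j=T_{j-1}$ and $F_j=F_{j-1}$. Otherwise she proceeds as follows:

1. She picks one representative of each class and divides the representatives into $n_j$ groups, possibly empty, as evenly as possible.
2. She sets $W=T^*\setminus F_{j-1}$. For each pair $\{i,i'\}$ within a group, she forms the affine function $X\mapsto q^i(F_{j-1}\cup X)-q^{i'}(F_{j-1}\cup X)$ on $\{0,1\}^W$.
3. She obtains $X$ and $Y$ from Lemma 4.2, shares $T_j=F_{j-1}\cup X$, and sets $F_j=T_j\cup Y$.

*Revenue.* Since $F_{j-1}\subseteq T_j\subseteq T^*$, each old class either survives the new observation entirely or is eliminated entirely. If two representatives of one group survive, their function vanishes at $X$. By Lemma 4.2, they have the same accuracy on $T^*$ and the same qualities on $W\setminus Y$. They are therefore $F_j$-equivalent. So each group leaves at most one class, which proves the invariant.

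After round $R$, all candidates have the same label. By Lemma A.1(2), the trial earns at least $\frac nN\mathsf{OPT}$.

*Size.* If the three steps are carried out in round $j$, then $n_{j-1}\ge2$, and so $n_{j-1}\le2n/s_{j-1}$. Each representative shares its group with fewer than $n_{j-1}/n_j$ others. The number $h_j$ of pairs thus satisfies

$$h_j\le\frac{n_{j-1}^2}{2n_j}\le\frac{2ns_j}{s_{j-1}^2}=8\cdot2^{-j}n\alpha.$$

Round $j$ adds at most $3h_j$ features to $F_{j-1}$. Hence $|T_R|\le|F_R|\le24n\alpha=24n^{1/\theta}$.

Finally, given $m$, take $n=\min\{N,\max\{1,\lfloor(m/24)^\theta\rfloor\}\}$. For $n=1$ the trial shares nothing, and otherwise its size is at most $24n^{1/\theta}\le m$. Since $\max\{1,\lfloor x\rfloor\}\ge x/2$, we have $n\ge\min\{N,m^\theta/48\}$. This proves part 1.

### E.3. The Matching Bound

We use the staircase instance of Appendix B, in which $\mathsf{OPT}=N$. By Lemma A.2(2), a trial earns at most $\epsilon N$ plus the number of its cells that avoid $\star$. If the seller shares nothing further whenever she would have shared $\star$, these cells are unchanged. It therefore suffices to show that a trial of size at most $m$ that avoids $\star$ has at most $(16m)^\theta$ cells.

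State 1 always has accuracy 0, and at most $m$ features are shared in that state. Any state owning none of these features produces the same history. So there are at most $m+1\le2m$ cells.

Let $L_j$ be the largest number of cells that extend a single history with $j$ rounds remaining. Then $L_0=1$ and $1\le L_j\le2m$. The next set $T$ shared after such a history satisfies $\sum_iq^i(T)=|T|\le m$. For any integer $s\ge1$, at most $m/s$ states have accuracy $s$ or more. The accuracies $0,\dots,s-1$ lead to at most $L_{j-1}$ cells each. Taking $s=\lceil\sqrt{m/L_{j-1}}\,\rceil$, we obtain

$$L_j\le sL_{j-1}+\frac ms\le L_{j-1}+2\sqrt{mL_{j-1}}\le\sqrt{16mL_{j-1}},$$

where the last step uses $L_{j-1}\le2m$. By induction, $L_R\le(16m)^{\theta}\le16m^\theta$. This proves part 2. □

## F. Proof of Proposition 5.1

Take nonzero integers $a_1,\dots,a_{M-1}$, and put $A=1+\max_j|a_j|$ and $L=2MA$. In states $1,2,3$, feature $j<M$ has qualities $A+a_j,\ A,\ 0$, and feature $M$ has qualities $L,2L,3L$. The prior is uniform and $\varphi=(\frac34,\frac14)$. The valuation is given below. It is non-decreasing in both arguments.

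| $r$ | $[0,1)$ | $[1,L)$ | $[L,2L)$ | $[2L,3L)$ | $[3L,\infty)$ |
|---|---|---|---|---|---|
| $u(r,1)$ | 0 | 0 | 1 | 1 | 1 |
| $u(r,2)$ | 0 | 1 | 1 | 3 | 8 |

We evaluate (1), multiplying all revenues by 3. A sample containing feature $M$ earns 0. For the empty sample, the two types have total values $(3,12)$, so it earns 3.

A nonempty $T\subseteq[M-1]$ isolates state 3, where the values are $(1,8)$ and the revenue is 2. The remaining values are $(1,0)$ in state 1 and $(1,2)$ in state 2. There are two cases:

- If $\sum_{j\in T}a_j=0$, these states are pooled with values $(2,2)$. The sample earns $2+2=4$.
- Otherwise they are separated. The sample earns $2+\frac34+1=\frac{15}4$.

So if a nonempty zero-sum subset exists, every sample earning more than $\frac{15}{16}\mathsf{OPT}$ is such a subset. Deciding whether one exists is NP-hard: append the negated target to a Subset Sum instance with positive entries.

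For the first claim, take $a=(1,\dots,1,-(M-2))$. Its only nonempty zero-sum subset is $[M-1]$. In a trial of size less than $M-1$, consider the first nonempty set shared, if there is one. If it contains feature $M$, the trial earns 0. Otherwise it separates all three states, and later rounds can only lower the remaining values. In every case the trial earns at most $\frac{15}4$, against an optimum of 4. □
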